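# Compressed Sensing using the Jacobian Spectrum of a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for compressed sensing with a generative model $G:\mathbb R^k\to\mathbb R^n$ charge at least one measurement for every latent coordinate, however little it affects the output. We show that $k$ can be replaced by the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the Jacobian of $G$ at the one latent point being sensed. If $G$ is $L$-Lipschitz, then for all but an $e^{-t}$ fraction of Gaussian latent points, $m$ Gaussian measurements give error
$$O\Big(\tfrac1{\sqrt m}\sum_{i\le m}\sigma_i+\Big(\sum_{i>m}\sigma_i^2\Big)^{1/2}+\tfrac{Lt}{\sqrt m}\Big),$$
in addition to the usual noise and representation terms. No smoothness is assumed, and the bound does not depend on $k$, $n$, or the size of the network. It is optimal up to constants for every sequence of singular values and every $1\le t\le m$, even among measurement matrices designed for $G$.

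## 1 Introduction

In compressed sensing one observes
$$y=Ax^*+\eta,$$
where $A\in\mathbb R^{m\times n}$ has far fewer rows than columns and $\eta$ is noise, and tries to estimate $x^*$. Bora, Jalal, Price and Dimakis [1] showed that this is possible when $x^*$ is close to $G(z^*)$ for a known generator $G:\mathbb R^k\to\mathbb R^n$. If $G$ is $L$-Lipschitz and $\|z^*\|\le r$, they obtain additive error $\delta$ from $O(k\log(Lr/\delta))$ Gaussian measurements.

This bound uses two facts about the Jacobian of $G$: its number of columns and its largest singular value. It says nothing when $m<k$, and so nothing about invertible generators. For a *linear* generator we know that this is wasteful, because directions with small singular values need not be measured. We ask whether the same holds without linearity. **How well can $G(z^*)$ be recovered from $m$ measurements, given the singular values of the Jacobian at $z^*$?**

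It is not clear that these numbers should matter. For a ReLU network they describe one linear piece, which may be arbitrarily small, while the decoder must rule out all the other pieces. Even a generator whose Jacobian never has rank above one can have output close to no low-dimensional subspace.

**Our Contributions:** We answer the question up to constant factors. Let $J(z)$ be the Jacobian of $G$, which exists almost everywhere, and let $\sigma_1(z)\ge\sigma_2(z)\ge\cdots$ be its singular values, padded with zeros. For a nonincreasing sequence $s$, define
$$\rho_m(s)=\frac1{\sqrt m}\sum_{i\le m}s_i+\Big(\sum_{i>m}s_i^2\Big)^{1/2},$$
and write $\rho_m(z)$ for $\rho_m(\sigma(z))$. The latent distribution is $\mu=N(0,I_k)$.

**Theorem 1.1.** Let $G:\mathbb R^k\to\mathbb R^n$ be $L$-Lipschitz, let $m\ge200$, and let $A\in\mathbb R^{m\times n}$ have IID $N(0,1/m)$ entries. Let $\hat z$ be the output of the algorithm in Section 2, with optimization error $\epsilon$. There is a function $\delta:\mathbb R^k\to[0,\infty)$, depending only on $G$ and $m$, such that for any $x^*$ and $z^*$, with probability $1-e^{-\Omega(m)}$,
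$$\|G(\hat z)-x^*\|\le 6\|G(z^*)-x^*\|+3\|\eta\|+2\epsilon+\delta(z^*).$$
For an absolute constant $C$ and every $t\ge1$, this function satisfies
$$\mu\Big\{z:\ \delta(z)>C\Big(\rho_m(z)+\frac{Lt}{\sqrt m}\Big)\Big\}\le e^{-t}.$$

The bound on $\delta$ has three parts. The $\ell_2$ norm of the small singular values would be present for a linear generator too. The $\ell_1$ norm of the large ones is the cost of nonlinearity. Everything that $G$ does away from $z^*$ enters only through the last part, $Lt/\sqrt m$. In particular, a signal at which the Jacobian is small is typically recovered accurately even if the Jacobian is large on most of the latent space.

The analysis in [1] discards an unlikely set of latent vectors and minimizes the measurement error over all the rest. We obtain a theorem of that form as well, in terms of the nuclear norm $\|J\|_*=\sum_i\sigma_i$.

**Theorem 1.2.** Let $G$ be $L$-Lipschitz, $T>0$ and $t\ge1$. One can delete a set of measure at most $e^{-t}$ from $\{z:\|J(z)\|_*\le T\}$ so that the remaining set $\mathcal Z$ has the following property. Let $\delta>0$, and let $A$ be Gaussian as above with
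$$m\ge C\Big(\frac{(T+Lt)^2}{\delta^2}+\log 2t\Big).$$
Let $\hat z$ minimize $\|y-AG(z)\|$ over $\mathcal Z$ to within $\epsilon$. Then for any $x^*$ and any $z^*\in\mathcal Z$, with probability $1-e^{-\Omega(m)}$,
$$\|G(\hat z)-x^*\|\le 6\|G(z^*)-x^*\|+3\|\eta\|+2\epsilon+2\delta .$$

The dependence on $L/\delta$ is now polynomial, so the bound of [1] remains better when $m$ is much larger than $k$. Our last theorem shows that a bound free of $k$ cannot avoid this, and that none of the three parts can be improved.

**Theorem 1.3.** For every $C_0\ge1$ there is $c>0$ such that the following holds. Let $s_1\ge\cdots\ge s_q>0$, with $s_i=0$ for $i>q$, and let $1\le t\le m$. There is an $s_1$-Lipschitz ReLU network $G$, with $\sigma_i(z)\le s_i$ for all $i$ and almost all $z$, that has this property. Suppose a random matrix $A$ with $m$ rows, a decoder $\hat x=\hat x(A,Ax^*)$, and a measurable $\delta:\mathbb R^k\to[0,\infty]$ satisfy
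$$\|\hat x-x^*\|\le C_0\|G(z^*)-x^*\|+\delta(z^*)\tag{1}$$
with probability at least $3/4$ for each $x^*$ and $z^*$. Then
$$\mu\Big\{z:\ \delta(z)\ge c\Big(\rho_m(s)+\frac{s_1t}{\sqrt m}\Big)\Big\}\ge e^{-t-9}.$$

The upper bounds also hold for latent vectors uniform on $[-1,1]^k$. That distribution is the image of $\mu$ under a 1-Lipschitz diffeomorphism onto the open cube, and composing with this map increases no singular value.

## 2 Our Algorithm

Unmarked norms are Euclidean norms of vectors and operator norms of matrices. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information.

We keep the objective $\|AG(z)-y\|$ of [1]. We cannot minimize it over all of $\mathbb R^k$, since $G$ may be onto and fit $y$ with arbitrarily wrong signals. Instead we let the latent distribution supply the candidates:

1. Set $h=\lfloor m/200\rfloor$ and draw $\lceil e^{2h}\rceil$ vectors from $\mu$, independently of each other and of $A$.
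2. Return a candidate $\hat z$ whose measurement error is within $\epsilon$ of the best among them.

The algorithm needs neither $L$ nor any Jacobian. The probability in Theorem 1.1 is over $A$ and the candidates. Exhaustive search takes $e^{O(m)}$ evaluations of $G$; our results concern the number of measurements, and we make no claim of efficiency.

## 3 Related Work

The bound of [1] is tight as a function of $k$, $L$, $r$ and $\delta$ [2, 3], and its extension to general measurements is also linear in $k$ [4]. Jalal, Karmalkar, Dimakis and Price [5] showed that an approximate covering number characterizes compressed sensing from a distribution. They asked whether this number can be estimated or bounded for a neural generator. Adcock and Huang [6] bounded its logarithm by $k$ times a logarithmic factor. Lemma 4.3 below gives a bound without $k$.

The closest work in motivation is that of Asim, Daniels, Leong, Ahmed and Hand [7]. They bound the recovery error of a linear invertible generator by its small singular values, and observe spectral decay in the Jacobians of a trained network. Gradient-based dimension reduction [8] treats nonlinear maps, but uses averaged matrices such as $\mathbb E[J^TJ]$. These lose the decay when the singular vectors vary with $z$. Decoding by least squares over a codebook goes back at least to Jalali and Maleki [9].

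Our proofs use the Gaussian width of a distribution, which Liu [10] relates to rate-distortion theory and mutual information. Lemma 4.1 is an isoperimetric inequality for this width. For scalar maps it is a form of Gaussian isoperimetry, and for maps with equidistant values it corresponds to the multi-bubble theorem of Milman and Neeman [11]. Its proof borrows their identity between the Hessian of a profile and an inverse graph Laplacian. It also uses the martingale method of Barthe and Maurey [12] and Hamilton's tensor maximum principle [13].

Lemma 4.2 uses the remainder term in Cordero-Erausquin's proof [14] of Talagrand's inequality [15]. The lower bound follows the channel capacity method of Price and Woodruff [16], combined with the information bound of Russo and Zou [17].

## 4 Theoretical Results

Following [1], a matrix $A$ satisfies the Set-Restricted Eigenvalue Condition S-REC$(S,\gamma,\delta)$ if
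$$\|A(x_1-x_2)\|\ge\gamma\|x_1-x_2\|-\delta\qquad\text{for all }x_1,x_2\in S.$$
In [1] this is proved with a net of the latent space, which is where $k$ enters. We instead measure how well the output can be correlated with a Gaussian vector.

**Definition 1.** For a square-integrable random vector $X\in\mathbb R^n$, let $w(X)=\sup\mathbb E\langle g,X\rangle$, where the supremum is over all couplings of $X$ with $g\sim N(0,I_n)$.

**Lemma 4.1.** Let $F:\mathbb R^k\to\mathbb R^n$ be locally Lipschitz, let $\xi\sim\mu$, and suppose $\mathbb E\|F(\xi)\|^2<\infty$. Then
$$w(F(\xi))\le\mathbb E\|\nabla F(\xi)\|_* .$$

We use this lemma as a tool and claim no priority for it. We prove it in full because we need the constant to be exactly 1. All proofs appear in Appendix A.

Lemma 4.1 falls short of our purposes in two ways. It charges small singular values linearly, where we want their squares. It also averages over the whole latent space, so it gives no control in terms of the Jacobian on a given small set. The next inequality removes both limitations.

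**Lemma 4.2.** Let $G$ be $L$-Lipschitz. Let $(g,Z)$ be any pair such that $g\sim N(0,I_n)$ and $Z$ has density at most $e^t$ with respect to $\mu$. Then for every $\beta>0$,
$$\mathbb E\langle g,G(Z)\rangle\le\beta\, I(g;Z)+2\,\mathbb E\sum_i\min\Big\{\sigma_i(Z),\frac{\sigma_i(Z)^2}{\beta}\Big\}+2Lt .$$
Moreover, $w(G(Z))\le2\,\mathbb E\|J(Z)\|_*+2Lt$.

Here the Jacobian is evaluated only at $Z$, whose support can be arbitrarily irregular. This allows a pointwise conclusion about the following quantity.

**Definition 2.** For an integer $h\ge1$, let $\delta_h(z)$ be the least $\delta\ge0$ such that
$$\mu\{z':\|G(z')-G(z)\|\le\delta\}\ge e^{-h}.$$

**Lemma 4.3.** There is an absolute constant $C$ such that, for every $L$-Lipschitz $G$, integer $h\ge1$ and $t\ge1$,
$$\mu\Big\{z:\ \delta_h(z)>C\Big(\rho_h(z)+\frac{Lt}{\sqrt h}\Big)\Big\}\le e^{-t}.$$

This bounds the covering number of [5]. Suppose $\rho_h(z)\le r$ with probability $1-p$, and put $\delta=C(r+Lt/\sqrt h)$. Among outputs $G(z)$ with $\delta_h(z)\le\delta$, any family with pairwise distances above $2\delta$ has at most $e^h$ members, since their $\delta$-balls are disjoint. Hence $e^h$ balls of radius $2\delta$ cover all but $p+e^{-t}$ of the output distribution. The hypothesis on $\rho_h$ can be tested by sampling Jacobians.

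Lemma 4.2 also gives the S-REC on the range itself.

**Lemma 4.4.** There is a set $\mathcal Z$ of the form described in Theorem 1.2 such that, for all $\delta$ and $m$ as in that theorem, $A$ satisfies S-REC$(G(\mathcal Z),4/5,\delta)$ with probability $1-e^{-\Omega(m)}$.

The passage from the S-REC to recovery is the argument of [1, Lemma 4.3].

**Lemma 4.5.** Suppose $A$ satisfies S-REC$(S,4/5,\delta)$, and $\bar x\in S$ has $\|A(\bar x-x^*)\|\le2\|\bar x-x^*\|$. If $\hat x$ minimizes $\|y-Ax\|$ over $S$ to within $\epsilon$, then
$$\|\hat x-x^*\|\le6\|\bar x-x^*\|+3\|\eta\|+2\epsilon+2\delta .$$

Theorem 1.1 follows from Lemmas 4.3 and 4.5, and Theorem 1.2 from Lemmas 4.4 and 4.5.

## 5 Models

### 5.1 Power-law spectra

Suppose $\sigma_i(z)\le Li^{-\alpha}$ almost everywhere, for a fixed $\alpha>1/2$. For a sufficiently small constant failure probability over $z$, Theorems 1.1 and 1.3 show that the best additive error achievable for all such generators has order
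$$Lm^{1/2-\alpha}\quad(\alpha<1),\qquad \frac{L\log m}{\sqrt m}\quad(\alpha=1),\qquad \frac L{\sqrt m}\quad(\alpha>1).$$
The linear tail $(\sum_{i>m}L^2i^{-2\alpha})^{1/2}$ has order $Lm^{1/2-\alpha}$ throughout. So nonlinearity costs only a constant factor when $\alpha<1$, while for $\alpha>1$ faster decay no longer improves the rate.

### 5.2 Star generators

The following networks cause this saturation. Fix $H\ge1$ and $0<\theta\le H$. Put $N=\lceil e^H\rceil$, $a=\theta/\sqrt H$ and $\psi(u)=\min\{a,u_+/\sqrt2\}$. Define $F_{H,\theta}:\mathbb R^N\to\mathbb R^N$ by
$$F_{H,\theta}(z)_i=\psi\Big(z_i-\max_{j\ne i}|z_j|\Big)-\psi\Big(-z_i-\max_{j\ne i}|z_j|\Big).$$
This is a ReLU network with a linear output layer. It reports which coordinate is largest in magnitude and by what margin, so its range is a star with $2N$ arms.

Call a random vector $X$ *$b$-subgaussian* if $\mathbb Ee^{\langle v,X\rangle}\le e^{b^2\|v\|^2/2}$ for all $v$.

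**Lemma 5.1.** The map $F_{H,\theta}$ is 1-Lipschitz, and its Jacobian has rank at most one almost everywhere. For standard Gaussian $z$, the vector $X=F_{H,\theta}(z)$ has $\|X\|\le a$, with equality with probability at least $e^{-1-6\theta}$. It is $(2a/\sqrt H)$-subgaussian, and remains so when conditioned on $\|X\|=a$.

By symmetry, $\mathbb E[J^TJ]$ and the covariance of $X$ are multiples of the identity, so averaging hides the low rank completely. The generators in Theorem 1.3 are products of stars.

## 6 Conclusion

For most signals from a Lipschitz generator, the Jacobian at that signal and the Lipschitz constant bound the recovery error, whatever the latent dimension. The bound is the best possible in terms of these quantities. Enlarging the latent space therefore costs measurements only to the extent that it adds to the spectrum.

Two questions remain. We do not know when a gradient method can match the search in Section 2. Our hard generators also have very large latent dimension, and we have not determined the optimal error when both $k$ and the spectrum are prescribed.

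## Appendix A

We use the following standard results. Write $\bar\Phi$ for the standard normal upper tail. The *width* of a set $S$ is $\mathbb E\sup_{x\in S}\langle g,x\rangle$.

**Duality** [18, Chapter 5]. The supremum defining $w(X)$ is attained, and optimal couplings can be chosen measurably in a parameter. There is a lower semicontinuous convex $\phi$, with conjugate $\phi^*$, such that $w(X)=\mathbb E\phi(X)+\mathbb E\phi^*(g)$, both terms being finite. If $X$ takes finitely many values $x_i$ with probabilities $p_i>0$, then
$$w(X)=\min_b\Big[\mathbb E\max_i\big(\langle g,x_i\rangle+b_i\big)-\sum_ip_ib_i\Big].\tag{2}$$

**Talagrand's inequality** [15]. Any $\xi\sim\nu$ can be coupled with $\xi'\sim\mu$ so that $\mathbb E\|\xi-\xi'\|^2\le2\,\mathrm{KL}(\nu\|\mu)$.

**Brenier maps** [19]. If $\nu$ has a smooth positive density on $\mathbb R^k$, there is a smooth diffeomorphism $\Psi$ pushing $\mu$ to $\nu$ whose Jacobian is symmetric positive definite.

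**Sudakov–Fernique** [20]. If Gaussian vectors $X,Y$ have equal means and $\mathrm{Var}(X_i-X_j)\le\mathrm{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_i X_i\le\mathbb E\max_i Y_i$.

**Isoperimetry** [21]. If $\mu(E)\ge\bar\Phi(a+u)$ with $u\ge0$, then the closed $u$-neighborhood of $E$ has measure at least $\bar\Phi(a)$.

**Gordon's theorem** [22]. If $V$ is a set of unit vectors of width at most $\omega$, then $\inf_{v\in V}\sqrt m\|Av\|\ge\sqrt{m-1}-\omega-u$ with probability at least $1-e^{-u^2/2}$.

The functional $w$ is translation invariant and positively homogeneous. Cauchy–Schwarz gives
$$|w(X)-w(X')|\le\sqrt{n\,\mathbb E\|X-X'\|^2},\qquad w(M\xi)\le\|M\|_*\quad(\xi\sim\mu),\tag{3}$$
where the second bound is applied term by term to the singular value decomposition of $M$.

### A.1 Proof of Lemma 4.1

We first study a smoothed form of (2). Fix $d\ge1$. Vectors $u,b,v,e\in\mathbb R^d$ are given an extra coordinate, with index 0 and value 0. Let
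$$f(u)=\log\sum_{i=0}^de^{u_i},\qquad\pi_i(u)=e^{u_i-f(u)}.$$
Let $\Delta$ be the set of $p\in(0,1)^d$ with $p_0:=1-\sum_{i\ge1}p_i>0$. For $K\succeq0$, $\zeta\sim N(0,K)$ and $p\in\Delta$, define
$$W(K,p)=\min_{b\in\mathbb R^d}\big[\mathbb Ef(b+\zeta)-\langle p,b\rangle\big].$$
The objective is strictly convex and coercive. Its minimizer $b$ is determined by $\mathbb E\pi_i(b+\zeta)=p_i$ for $0\le i\le d$. Its Hessian at the minimizer is the positive definite matrix $R=R(K,p)$ given by
$$(Rv)_i=\sum_{j=0}^d\ell_{ij}(v_i-v_j),\qquad\ell_{ij}=\mathbb E[(\pi_i\pi_j)(b+\zeta)].$$

For a symmetric matrix $D$, let $\partial_D$ denote the derivative in $K$ along $D$, at fixed $p$. On Gaussian expectations with $b$ fixed, this derivative acts as $\frac12\mathrm{tr}(D\nabla^2)$. All derivatives of $f$ of positive order are bounded. By the implicit function theorem, $W$ is smooth for $K\succ0$, and its derivatives extend continuously to $K\succeq0$. The envelope theorem gives
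$$\partial_DW=\tfrac12\mathrm{tr}(DR),\qquad\nabla_p^2W=-R^{-1}.\tag{4}$$

**Lemma A.1.** For every $p\in\Delta$, the function $K\mapsto W(K,p)$ is concave.

*Proof.* Fix $K\succ0$. For $\tau\in[0,1]$ and $\|D\|_F=1$, let $U(\tau,p,D)=\partial_D^2W(\tau K,p)$. It suffices to show $U\le0$. In this proof primes denote $\partial_D$, and constants depend only on $K$ and $d$.

*Step 1: an evolution equation.* Differentiating the second identity in (4) twice gives
$$R'=R(\nabla_p^2W')R,\qquad R''=R(\nabla_p^2U)R+2R'R^{-1}R'.$$
The first identity gives $\partial_\tau U=\frac12\mathrm{tr}(KR'')$. Therefore
$$\partial_\tau U=\tfrac12\mathrm{tr}(RKR\,\nabla_p^2U)+\mathrm{tr}(KR'R^{-1}R').\tag{5}$$
Also $\partial_E\partial_DW=\frac12\mathrm{tr}(ER')$ for symmetric $E$. So $D\mapsto R'/2$ is the self-adjoint operator associated with the quadratic form $U$.

At $\tau=0$ we have $R=\mathrm{diag}(p)-pp^T$. Thus $\nabla_p^2W'=-D$ and $R'=-RDR$, so $U=-\frac12\mathrm{tr}(DRDR)\le0$.

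*Step 2: $R^{-1}R'$ is bounded uniformly in $\tau,p,D$.* The ratio $\pi_i(b+\zeta)/\pi_i(b)$ lies between $e^{-2\|\zeta\|_\infty}$ and $e^{2\|\zeta\|_\infty}$. Hence $p_i$ is within constant factors of $\pi_i(b)$, and $\ell_{ij}$ is within constant factors of $p_ip_j$. It follows that
$$\sum_j\ell_{ij}(v_i-v_j)=O(p_i)\ \text{ for all }0\le i\le d\quad\Longrightarrow\quad\|v\|_\infty=O(1).\tag{6}$$
Indeed, at an index where $v_i$ is largest all the terms are nonnegative, so $\max_i v_i-\sum_jp_jv_j=O(1)$. The same argument applies to the smallest $v_i$, and $v_0=0$.

The first and second derivatives of $\pi_i$ are $O(\pi_i)$. Differentiating $\mathbb E\pi_i(b+\zeta)=p_i$ gives
$$\sum_j\ell_{ij}(b_i'-b_j')=-\tfrac12\mathbb E\,\mathrm{tr}(D\nabla^2\pi_i)=O(p_i).$$
By (6), $b'=O(1)$, and therefore $\ell_{ij}'=O(\ell_{ij})$.

Now let $v=R^{-1}R'e$ for a unit vector $e$. For $i\ge1$,
$$\sum_j\ell_{ij}(v_i-v_j)=\sum_j\ell'_{ij}(e_i-e_j).$$
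This also holds for $i=0$, since both sides sum to zero over $i$. The right side is $O(p_i)$, so $v=O(1)$ by (6). Thus $R^{-1}R'$ is bounded. Since $R$ is bounded, so are $R'$ and $U$.

*Step 3: the maximum principle.* Let $\chi(p)=-\sum_{i=0}^d\log p_i$. Then $\chi\ge1$, and $\chi\to\infty$ at the boundary of $\Delta$. Its Hessian is $\mathrm{diag}(p_i^{-2})+p_0^{-2}\mathbf 1\mathbf 1^T$. Column $i$ of $R$ has norm at most $2p_i$, and $\|R\mathbf 1\|\le p_0$. Hence $\mathrm{tr}(RKR\,\nabla^2\chi)=O(1)$.

Let $M$ be a large constant and $\varepsilon>0$. Suppose that $U\ge\varepsilon e^{M\tau}\chi(p)$ somewhere. Since $U$ is bounded, the set of such $(\tau,p,D)$ is compact, and by Step 1 it avoids $\tau=0$. Take a point of this set with the least $\tau$, and put $\lambda=\varepsilon e^{M\tau}\chi(p)$. At this point,
$$U=\lambda,\qquad\partial_\tau U\ge M\lambda,\qquad\nabla_p^2U\preceq\varepsilon e^{M\tau}\nabla^2\chi .$$
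Moreover, $D$ maximizes the quadratic form $U$ on the unit sphere. It is therefore an eigenvector, and $R'=2\lambda D$. Now (5) gives
$$M\lambda\le O(\varepsilon e^{M\tau})+\|K\|\,\|R'\|_F\|R^{-1}R'\|_F=O(\lambda),$$
with a constant independent of $M$ and $\varepsilon$. This is false for large $M$. Letting $\varepsilon\to0$ gives $U\le0$. ∎

**Lemma A.2.** Let $\xi\sim\mu$ be coupled with an index $\iota\in\{0,\dots,d\}$ of law $p\in\Delta$. Let $V\in\mathbb R^{d\times k}$ have rows $\mathbb E[\xi^T1_{\iota=i}]$ for $1\le i\le d$. For every $K\succeq0$, with $R=R(K,p)$,
$$\mathrm{tr}(V^TR^{-1}V)\le\mathrm{tr}(KR)+2\log(d+1).$$

*Proof.* Call the left side $Q$. Let $Y=R^{-1}V$, so that $Y\xi\sim N(0,YY^T)$ and $\mathrm{tr}(YY^TR)=Q$. Since $f(u)\ge u_\iota$, we have $W(YY^T,p)\ge\mathbb E(Y\xi)_\iota=Q$. By Lemma A.1 and (4),
$$Q\le W(YY^T,p)\le W(K,p)+\tfrac12Q-\tfrac12\mathrm{tr}(KR).$$
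Next, $f(u)-\sum_i\pi_i(u)u_i$ is the entropy of $\pi(u)$, which is at most $\log(d+1)$. Gaussian integration by parts then gives
$$W(K,p)\le\mathbb E\sum_i\pi_i(b+\zeta)\zeta_i+\log(d+1)=\mathrm{tr}(KR)+\log(d+1).$$
Combining the two displays proves the claim. ∎

*Proof of Lemma 4.1.* Let $B_\tau$ be Brownian motion in $\mathbb R^k$. Write $w(X\mid B_\tau)$ for $w$ of the conditional law of $X$. We claim that every square-integrable function $X$ of $B_1$ satisfies
$$w(X)\le\frac{\mathbb E\,w(X\mid B_\tau)}{\sqrt{1-\tau}}\qquad(0\le\tau<1).\tag{7}$$
By (3) and translation, we may assume that $X$ takes finitely many values $x_0=0,x_1,\dots,x_d$, each with positive probability, and that $d\ge1$. Let $K$ be the Gram matrix of $x_1,\dots,x_d$, and let $K_\tau=K/(1-\tau)$.

Let $p_\tau\in\Delta$ be the conditional law of the index given $B_\tau$. This martingale satisfies $dp_\tau=(1-\tau)^{-1/2}V_\tau\,dB_\tau$. Here $V_\tau$ is the matrix of Lemma A.2 for $\xi=(B_1-B_\tau)/\sqrt{1-\tau}$, computed conditionally on $B_\tau$. By Itô's formula, (4) and Lemma A.2, the drift of $W(K_\tau,p_\tau)$ is
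$$\frac{\mathrm{tr}(K_\tau R)-\mathrm{tr}(V_\tau^TR^{-1}V_\tau)}{2(1-\tau)}\ge-\frac{\log(d+1)}{1-\tau}.$$
The process is bounded on compact subintervals of $[0,1)$, so localization gives
$$W(K,p_{\tau=0})\le\mathbb EW(K_\tau,p_\tau)+\log(d+1)\log\frac1{1-\tau}.$$
By (2), each $W$ here is within $\log(d+1)$ of the corresponding $w$. So (7) holds up to an additive term depending only on $d$ and $\tau$. Apply this to $\lambda X$, divide by $\lambda$, and let $\lambda\to\infty$. This proves (7).

Now let $F$ be Lipschitz and $X=F(B_1)$. Given $B_\tau=z$, the integrand on the right of (7) is
$$w\Big(\frac{F(z+\sqrt{1-\tau}\,\xi)-F(z)}{\sqrt{1-\tau}}\Big).$$
It is uniformly bounded. Wherever $F$ is differentiable, (3) shows that it tends to $w(\nabla F(z)\xi)\le\|\nabla F(z)\|_*$ as $\tau\to1$. The law of $B_\tau$ tends to $\mu$ in total variation, so the lemma holds for Lipschitz $F$.

In general, let $\vartheta_j(z)=\min\{1,(2-\|z\|/j)_+\}$. The maps $\vartheta_jF$ are Lipschitz and converge to $F$ in $L^2(\mu)$. They satisfy $\|\nabla(\vartheta_jF)\|_*\le\|\nabla F\|_*+\|F\|/j$. Let $j\to\infty$ and use (3). ∎

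### A.2 Proof of Lemma 4.2

*Step 1: smoothing.* Let $f$ now denote the density of $Z$ with respect to $\mu$. Replace $Z$ by $\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,\xi_0$, with $\xi_0\sim\mu$ independent of $(g,Z)$. This does not increase $I(g;Z)$. The new density is the Ornstein–Uhlenbeck average of $f$, so it is smooth, positive and at most $e^t$.

As $\varepsilon\to0$, the new vector converges to $Z$ in $L^2$, and its density converges to $f$ in $L^1(\mu)$. Since $G$ is Lipschitz and the $\sigma_i$ are bounded, all the expectations in the lemma converge. So we may assume that $f$ is smooth and positive.

*Step 2: $Z$ can be generated with little stretching.* Let $\Psi$ be the Brenier map from $\mu$ to the law of $Z$, and let $\xi=\Psi^{-1}(Z)\sim\mu$. Let $\lambda_1,\dots,\lambda_k>0$ be the eigenvalues of $\nabla\Psi(\xi)$. The change of variables formula gives
$$t\ge\log f(\Psi(\xi))=\tfrac12\|\Psi(\xi)\|^2-\tfrac12\|\xi\|^2-\sum_i\log\lambda_i\ge\langle\xi,\Psi(\xi)-\xi\rangle-\sum_i\log\lambda_i .$$
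Integration by parts gives $\mathbb E\langle\xi,\Psi(\xi)-\xi\rangle=\mathbb E\sum_i(\lambda_i-1)$. To justify it, insert the cutoffs $\vartheta_j$ and use $\Psi\in L^2(\mu)$ and $\lambda_i>0$. Hence
$$\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\le t .$$
For all $\lambda>0$ we have $(\lambda-2)_+\le2(\lambda-1-\log\lambda)$. Truncating the eigenvalues at 2 therefore gives
$$\nabla\Psi(\xi)=P_1+P_2,\qquad\|P_1\|\le2,\qquad\mathbb E\|P_2\|_*\le2t.\tag{8}$$

Let $F=G\circ\Psi$. It is locally Lipschitz and square-integrable, and $\nabla F(\xi)=J(Z)(P_1+P_2)$ almost surely. Lemma 4.1 and (8) give $w(G(Z))\le2\mathbb E\|J(Z)\|_*+2Lt$, which is the second claim.

*Step 3: appending the latent vector to the output.* We may assume $I(g;Z)=I(g;\xi)$ is finite. Apply Talagrand's inequality conditionally on $g$. This produces $\xi'\sim\mu$, independent of $g$, with $\mathbb E\|\xi-\xi'\|^2\le2I(g;Z)$. Equivalently, $\mathbb E\langle\xi,\xi'\rangle\ge k-I(g;Z)$.

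The pair $(g,\xi')$ is a standard Gaussian vector in $\mathbb R^{n+k}$. Apply Lemma 4.1 to the map $z\mapsto(F(z),\beta z)$, and then use the triangle inequality:
$$\mathbb E\langle g,G(Z)\rangle+\beta k-\beta I(g;Z)\le\mathbb E\left\|\begin{pmatrix}J(Z)P_1\\ \beta I_k\end{pmatrix}\right\|_*+\mathbb E\|J(Z)P_2\|_* .$$
By (8), the last term is at most $2Lt$. The $i$-th singular value of $J(Z)P_1$ is at most $2\sigma_i(Z)$, so the first norm is at most
$$\sum_{i=1}^k\sqrt{\beta^2+4\sigma_i(Z)^2}\le\beta k+2\sum_i\min\Big\{\sigma_i(Z),\frac{\sigma_i(Z)^2}\beta\Big\}.$$
The two terms $\beta k$ cancel, which proves the first claim. This cancellation is why we need the constant 1 in Lemma 4.1. ∎

### A.3 Proof of Lemma 4.3

We first show that every set of latent points that has small Jacobians, and is not too rare, contains one good point. The function $\delta_h$ is $L$-Lipschitz, so the sets used below are measurable.

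**Lemma A.3.** Let $r>0$ and $t\ge1$. Suppose $\mu(E)\ge e^{-t}$ and $\rho_h\le r$ on $E$. Then some $z\in E$ has $\delta_h(z)\le C_2(r+Lt/\sqrt h)$, for an absolute constant $C_2$.

*Proof.* Put $\delta=C_1(r+Lt/\sqrt h)$, with $C_1$ chosen below, and let
$$\mathcal N(z)=\{z':\|G(z')-G(z)\|\le\delta\}.$$
We claim that $\mu(\mathcal N(z))\ge e^{-h-t}/2$ for some $z\in E$. Suppose not.

Let $M=\lceil e^h\rceil$. Draw $Z_1,\dots,Z_M$ in turn, with $Z_j$ distributed as $\mu$ conditioned on $E\setminus\bigcup_{i<j}\mathcal N(Z_i)$. That set has measure at least $e^{-t}/2$. So each $Z_j$ has density at most $2e^t\le e^{2t}$, and the points $G(Z_j)$ are more than $\delta$ apart.

Condition on this list. Let $\xi_1,\dots,\xi_M$ be independent standard normals. For any offsets $b_j$, Sudakov–Fernique gives
$$\mathbb E\max_j\big(\langle g,G(Z_j)\rangle+b_j\big)\ge\mathbb E\max_j\Big(\frac{\delta\xi_j}{\sqrt2}+b_j\Big)\ge\frac\delta{\sqrt2}\,\mathbb E\max_j\xi_j+\frac1M\sum_jb_j .$$
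The last step evaluates the maximum at the index of the largest $\xi_j$. Since $\mathbb E\max_j\xi_j=\Omega(\sqrt h)$, formula (2) gives a coupling of $g$ with a *uniform* index $\iota$ such that
$$\mathbb E\langle g,G(Z_\iota)\rangle\ge c_0\delta\sqrt h,$$
for an absolute constant $c_0>0$.

Now remove the conditioning, and let $Z=Z_\iota$. Given the list, $\iota$ is uniform, so $Z$ lies in $E$ and has density at most $e^{2t}$. Given the list, $g$ is standard Gaussian, so $g$ is independent of the list. Therefore
$$I(g;Z)\le I(g;\iota\mid Z_1,\dots,Z_M)\le\log M\le2h .$$
Take $\beta=r/\sqrt h$. On $E$ we have $(\sum_{i>h}\sigma_i^2)^{1/2}\le r$, so
$$\sum_i\min\{\sigma_i,\sigma_i^2/\beta\}\le\sum_{i\le h}\sigma_i+\frac{\sqrt h}r\sum_{i>h}\sigma_i^2\le\sqrt h\,\rho_h\le r\sqrt h .$$
Lemma 4.2 gives $c_0\delta\sqrt h\le4r\sqrt h+4Lt$. This is false for $C_1=5/c_0$, which proves the claim.

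So some $z\in E$ has $\mu(\mathcal N(z))\ge e^{-h-2t}$. Define $a$ by $\bar\Phi(a)=e^{-h}$; since $h\ge1$, we have $a=\Omega(\sqrt h)$. For $u=2t/a$,
$$\bar\Phi(a+u)\le e^{-au}\bar\Phi(a)=e^{-h-2t}.$$
By isoperimetry, the $u$-neighborhood of $\mathcal N(z)$ has measure at least $e^{-h}$. Its image lies within $\delta+Lu$ of $G(z)$. Thus $\delta_h(z)\le\delta+O(Lt/\sqrt h)$. ∎

*Proof of Lemma 4.3.* We may assume $L>0$. For each integer $j\ge1$, put $r_j=jL/\sqrt h$ and
$$E_j=\Big\{z:\ \rho_h(z)\le r_j,\ \ \delta_h(z)>C_2\Big(r_j+\frac{L(t+j)}{\sqrt h}\Big)\Big\}.$$
Lemma A.3 forces $\mu(E_j)<e^{-t-j}$. So the union of these sets has measure at most $e^{-t}$.

Let $z$ be a point of differentiability outside the union. Take the least $j\ge1$ with $\rho_h(z)\le r_j$. Then $r_j\le\rho_h(z)+L/\sqrt h$, and
$$\delta_h(z)\le C_2\Big(2r_j+\frac{Lt}{\sqrt h}\Big)\le3C_2\Big(\rho_h(z)+\frac{Lt}{\sqrt h}\Big).\qquad∎$$

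### A.4 Proof of Lemma 4.4

Put $\omega=2T+2Lt$ and $E_0=\{z:\|J(z)\|_*\le T\}$. As long as $\mu(E_j)\ge e^{-t}$, perform the following step.

Let $Z$ have law $\mu$ conditioned on $E_j$. Lemma 4.2 gives $w(G(Z))\le\omega$. Take the dual potential $\phi$, shifted so that $\mathbb E\phi^*(g)=0$. Then $\mathbb E\phi(G(Z))\le\omega$. The inequality $\langle g,x\rangle\le\phi(x)+\phi^*(g)$ shows that $\phi\ge0$, and that $S_j=\{\phi\le2\omega\}$ has width at most $2\omega$. By Markov's inequality, $E_{j+1}=E_j\setminus G^{-1}(S_j)$ has at most half the measure of $E_j$.

The process stops after at most $3t$ steps. Let $\mathcal Z$ be $E_0$ minus the final set, so that $G(\mathcal Z)\subseteq\bigcup_jS_j$.

Each set $S_i-S_j$ has width at most $4\omega$. The map $v\mapsto v/\max\{\|v\|,\delta\}$ is $(1/\delta)$-Lipschitz. By Sudakov–Fernique, the set
$$\{v/\|v\|:\ v\in S_i-S_j,\ \|v\|\ge\delta\}$$
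has width at most $4\omega/\delta$. Apply Gordon's theorem with $u=\sqrt m/10$ to all pairs $i,j$. For a large enough constant in the bound on $m$, every such $v$ has $\|Av\|\ge\frac45\|v\|$, except with probability $9t^2e^{-m/200}=e^{-\Omega(m)}$. Differences of norm less than $\delta$ satisfy the S-REC trivially. ∎

### A.5 Proofs of Lemma 4.5 and Theorems 1.1 and 1.2

*Proof of Lemma 4.5.* By the S-REC and the choice of $\hat x$,
$$\tfrac45\|\hat x-\bar x\|-\delta\le\|A\hat x-y\|+\|A\bar x-y\|\le2\|A\bar x-y\|+\epsilon\le4\|\bar x-x^*\|+2\|\eta\|+\epsilon .$$
The triangle inequality finishes the proof. ∎

For a fixed $\bar x$, the hypothesis $\|A(\bar x-x^*)\|\le2\|\bar x-x^*\|$ fails with probability at most $e^{-m/2}$. Taking $\bar x=G(z^*)$ and using Lemma 4.4 proves Theorem 1.2.

*Proof of Theorem 1.1.* Let $S$ be the image of the candidates under $G$, and set $\delta(z)=6\delta_h(z)$. Except with probability $\exp(-e^h)$, some $\bar x\in S$ lies within $\delta_h(z^*)$ of $G(z^*)$. Condition on such candidates.

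For a fixed $v$, the chi-squared tail bound gives $\Pr[\|Av\|<\frac45\|v\|]\le e^{-m/31}$. The set $S$ has at most $e^{4h}\le e^{m/50}$ pairs. So $A$ satisfies S-REC$(S,4/5,0)$ with probability $1-e^{-\Omega(m)}$, and Lemma 4.5 gives the recovery bound.

For the bound on $\delta$, note that
$$\sum_{h<i\le m}\sigma_i^2\le\sigma_h\sum_{i\le m}\sigma_i\le\frac1h\Big(\sum_{i\le m}\sigma_i\Big)^2 .$$
Since $h\ge m/400$, this gives $\rho_h\le2\sqrt{m/h}\,\rho_m\le40\rho_m$. Now apply Lemma 4.3. ∎

### A.6 Proof of Lemma 5.1

The map is continuous and piecewise linear. On each piece its Jacobian is zero or has the form $e_i(e_i\pm e_j)^T/\sqrt2$. This proves the first claim. At most one output coordinate is nonzero, so $\|X\|\le a$.

Let $\xi$ be a standard normal, and define $u$ by $\Pr[|\xi|>u]=1/N$. Then $0\le u\le\sqrt{2\log N}\le2\sqrt H$, and $\mathbb E[\xi\mid\xi>u]\le u+1\le3\sqrt H$. We have $\|X\|=a$ whenever one coordinate exceeds $u+\sqrt2a$ in magnitude and the rest are at most $u$ in magnitude. By a shift of variable and Jensen's inequality, this has probability
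$$\Big(1-\frac1N\Big)^{N-1}\mathbb E\big[e^{-\sqrt2a\xi-a^2}\,\big|\,\xi>u\big]\ge e^{-1-3\sqrt2\,\theta-\theta^2/H}\ge e^{-1-6\theta}.$$

Given its norm, $X$ is uniform on the $2N$ signed coordinate directions. So, with or without the conditioning,
$$\mathbb Ee^{\langle v,X\rangle}\le\frac1N\sum_i\cosh(av_i)\le1+\frac{\cosh x-1}N,\qquad x=a\|v\|.$$
The second inequality follows from the power series of $\cosh$. If $x\ge H/2$, the right side is at most $e^x\le e^{2x^2/H}$. Otherwise it is at most $1+x^2e^{x-H}/2\le1+x^2/H$. In both cases it is at most $\exp(2a^2\|v\|^2/H)$. ∎

### A.7 Proof of Theorem 1.3

Set
$$\kappa=e^{-7},\qquad\alpha=\frac{\kappa}{8(2C_0+3)},\qquad\Lambda=\frac9\kappa\sqrt{\log(4+4\alpha^{-2})}.$$

**Lemma A.4.** Let $Z$ be any random latent vector and $X=G(Z)$. Suppose $X$ is $b$-subgaussian, $\|X\|\le D$, $\mathbb E\|X\|^2\ge\kappa D^2$ and $D\ge\Lambda b\sqrt m>0$. Then (1) implies $\Pr[\delta(Z)\ge\alpha D]\ge\kappa/2$.

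*Proof.* Let $\Sigma=\mathbb EXX^T$. Run the scheme on $x^*=X+\alpha\Sigma^{1/2}g$, with $g$ an independent standard Gaussian. Let $\tilde x$ be the projection of $\hat x$ onto the ball of radius $D$ about the origin.

For fixed $A$, whitening on the range of $A\Sigma A^T$ turns $Ax^*$ into at most $m$ Gaussian channels, each with signal-to-noise ratio $\alpha^{-2}$. Since $A$ is independent of $X$,
$$I(X;\tilde x)\le\tfrac m2\log(1+\alpha^{-2}).$$
For $\lambda>0$, the variational formula for relative entropy gives
$$\lambda\,\mathbb E|\langle\tilde x,X\rangle|\le I(X;\tilde x)+\log2+\lambda^2b^2D^2/2 .$$
Optimizing over $\lambda$,
$$\mathbb E|\langle\tilde x,X\rangle|\le bD\sqrt{m\log(4+4\alpha^{-2})}\le\kappa D^2/9.\tag{9}$$

Suppose the conclusion fails. Then $\mathbb E[\|X\|^21_{\delta(Z)<\alpha D}]\ge\kappa D^2/2$. Condition on any $Z$ with $\delta(Z)<\alpha D$. By Markov's inequality, $\|x^*-X\|\le2\alpha D$ with probability at least $3/4$. Together with (1), this shows that with probability at least $1/2$,
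$$\|\tilde x-X\|\le\|\hat x-X\|\le(2C_0+3)\alpha D=\kappa D/8 .$$
On that event $\langle\tilde x,X\rangle\ge\|X\|^2-\kappa D^2/8$. Therefore $\mathbb E|\langle\tilde x,X\rangle|\ge\kappa D^2/4-\kappa D^2/8$, contradicting (9). ∎

*Proof of Theorem 1.3.* We construct one generator for each of the two terms.

*The spectral term.* For $\beta>0$, let $D^2=\sum_i\min\{s_i^2,\beta s_i\}$. The ratio $D/\beta$ decreases continuously from $\infty$ to $0$, so we can choose $\beta$ with $D=2\Lambda\beta\sqrt m$. Put $H_i=\max\{1,s_i/\beta\}$. Let $G$ apply the maps $s_iF_{H_i,1}$, for $i\le q$, to disjoint blocks of coordinates.

The nonzero singular values of its Jacobian form a subsequence of $s$, so $\sigma_i(z)\le s_i$. For $Z\sim\mu$, Lemma 5.1 shows that $X=G(Z)$ is $2\beta$-subgaussian, with
$$\|X\|^2\le\sum_is_i^2/H_i=D^2,\qquad\mathbb E\|X\|^2\ge\kappa D^2 .$$
By Lemma A.4, $\delta(Z)\ge\alpha D$ with probability at least $\kappa/2\ge e^{-8}$.

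It remains to compare $D$ with $\rho_m(s)$. Since $s_i\le\beta+\min\{s_i^2,\beta s_i\}/\beta$, we have $\sum_{i\le m}s_i\le(1+4\Lambda^2)\beta m$. For $i>m$ this gives $s_i\le(1+4\Lambda^2)\beta$, and hence $s_i^2\le(1+4\Lambda^2)\min\{s_i^2,\beta s_i\}$. Therefore
$$\rho_m(s)\le(1+4\Lambda^2)\beta\sqrt m+\sqrt{1+4\Lambda^2}\,D\le8\Lambda D .$$

*The confidence term.* Let $G=s_1F_{H,\theta}$ with $H=4\Lambda^2m$ and $\theta=t/6$. Put
$$D=\frac{s_1\theta}{\sqrt H}=\frac{s_1t}{12\Lambda\sqrt m}.$$
Let $Z$ have law $\mu$ conditioned on $\|G(Z)\|=D$. By Lemma 5.1, this event has measure at least $e^{-1-t}$, and Lemma A.4 applies with $b=2D/\sqrt H$. Hence $\mu\{\delta\ge\alpha D\}\ge e^{-t-9}$.

Use the first generator if $\rho_m(s)\ge s_1t/\sqrt m$, and the second otherwise. The theorem follows with $c=\alpha/(24\Lambda)$. ∎
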